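\documentclass[letterpaper, 11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\dw}{W_1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bias}{\mathsf{bias}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{\LARGE \bf Nearly Parametric Estimation Guarantees for Polynomial Generators of Unbounded Width and Latent Dimension}
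\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Statistical guarantees for Generative Adversarial Networks (GANs) that improve on the empirical distribution usually require the data to come from a generator with few latent variables or few parameters. This paper shows that neither is needed when the generator is a polynomial of bounded degree in Gaussian noise, as is any network of bounded depth with polynomial activations. For every $\delta>0$, the output distribution in $\RR^q$ is within Wasserstein-1 distance $\epsilon$ of a mixture of $O(\epsilon^{-\delta})$ components with $O(1)$ latent variables, and a GAN estimates it at the rate $n^{-1/2+\delta}$. The constants do not depend on the latent dimension, the width or the individual weights of the true generator. The exponent $1/2$ is optimal, and it is also attained in total variation under a nondegeneracy condition. In contrast, smoothness of any fixed order allows essentially no improvement on $n^{-1/q}$. The proof combines a regularity lemma for Gaussian polynomials with a dimension bound for polynomial pushforwards. It also shows that the laws of vectors in a Wiener chaos of bounded order have metric entropy $\epsilon^{-o(1)}$.
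\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN, \cite{goodfellow}) estimates a distribution $\mu$ by transforming random noise. Given the empirical distribution $\hat\mu_n$ of $n$ independent samples, a latent distribution $\rho$, a generator class $\cG$ and a symmetric discriminator class $\cF$, it returns $\hat g_\sharp\rho$, where
\begin{equation}\label{eq:gan}
\hat g\in\mathop{\rm argmin}_{g\in\cG}~ d_{\cF}(g_\sharp\rho,\hat\mu_n),\qquad d_\cF(\nu,\nu')=\sup_{f\in\cF}\int f\,d(\nu-\nu').
\end{equation}

Chen, Liao, Zha and Zhao \cite{chen} analyzed \eqref{eq:gan} with ReLU networks. For mixtures of H\"older images of a $D$-dimensional cube, they proved the Wasserstein-1 rate $n^{-1/(D+\delta)}$, whose exponent does not involve the ambient dimension. Other work sharpened the rate for $\alpha$-H\"older generators to $n^{-\alpha/(2\alpha+D-2)}$ \cite{chae, sal}. These results move the curse of dimensionality from the data space to the latent space.

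Latent spaces need not be small. A simulator may consume thousands of random numbers to produce a few observed quantities, and a generator driven by Brownian motion has infinitely many latent variables. Chen et al.\ observed that a Lipschitz discriminator can be overparameterized without harming their rate. We ask the corresponding questions about the generator of the data:

\begin{itemize}
\item {\it (Q1)}. When can a small ReLU network reproduce the output of a generator of arbitrary width and latent dimension?
\item {\it (Q2)}. Is there a fast rate of estimation that holds uniformly over all widths and latent dimensions?
\item {\it (Q3)}. Does this uniformity persist when the output is embedded in a higher-dimensional space by unknown maps?
\end{itemize}

\subsection{Main results}

Let $\gamma_D$ be the standard Gaussian distribution on $\RR^D$. We study the class
\[
\cP(m,q)=\bigcup_{D\ge1}\Big\{g_\sharp\gamma_D :~ g:\RR^D\to\RR^q \text{ is a polynomial of degree at most } m,~ \textstyle\int|g|^2d\gamma_D\le1\Big\}.
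\]
A network with $\ell$ hidden layers and quadratic or multiplicative activations has degree at most $2^\ell$, however wide it is. Polynomial networks have been used as GAN generators in \cite{chrysos}.

This class is infinite-dimensional: already the law of $\sum_i\lambda_i(z_i^2-1)$ determines all the nonzero $\lambda_i$. It is also far from smooth, as it contains unbounded densities and singular distributions.

\medskip
\noindent{\bf Results on approximation}. For {\it (Q1)}, we show that each $\mu\in\cP(m,q)$ is within Wasserstein-1 distance $\epsilon$ of a mixture of $O(\epsilon^{-\delta})$ low-dimensional pushforwards, for any $\delta>0$. Thus a mixture model of the kind assumed in \cite{chen} arises here as a conclusion. A ReLU generator with $O(1)$ inputs and $O(\epsilon^{-\delta})$ weights achieves the same accuracy.

\medskip
\noindent{\bf Results on estimation}. For {\it (Q2)}, suitable finite classes of ReLU networks in \eqref{eq:gan} give
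\begin{equation}\label{eq:rate}
\sup_{\mu\in\cP(m,q)}\EE\big[\dw(\hat g_\sharp\rho,\mu)\big]\le C(m,q,\delta)\,n^{-\frac12+\delta}.
\end{equation}
To our knowledge, the best previous bound that is uniform in $D$ is the rate $n^{-1/q}$ of the empirical distribution ($q\ge3$). We show that this slow rate is unavoidable, up to logarithms, if bounded degree is replaced by smoothness of any fixed order, or if the degree may grow like $\log^5n$.

\medskip
\noindent{\bf Results with low-dimensional structures}. For {\it (Q3)}, if the data lie in an unknown $q$-dimensional subspace of $\RR^d$, then \eqref{eq:rate} holds with a constant free of both $d$ and $D$. In the H\"older mixture model of \cite{chen}, placing an arbitrary unknown polynomial network of bounded degree in front of each component leaves the minimax exponent unchanged.

\medskip
\noindent{\bf Proof idea}. In the spirit of Kane \cite{kane1, kane2}, we write $g\approx h(Q_1,\dots,Q_r)$, where $r$ does not depend on $D$ and the polynomials $Q_i$ have a joint law that is smooth at a scale $\epsilon^{c}$. Describing such a law takes about $\epsilon^{-cr}$ numbers. This alone is of no use, because $r$ grows rapidly as $c$ decreases. The key step shows that almost all of this information is lost under the polynomial map $h$. Only $\epsilon^{-O(cq)}$ numbers affect the output, and $r$ enters only through a constant factor. We can therefore take $c$ as small as we like.

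\medskip
\noindent{\bf Roadmap}: Section \ref{sec:pre} collects background. Sections \ref{sec:theory} and \ref{sec:lowd} state the results, and Section \ref{sec:related} compares them with earlier work. Sections \ref{sec:approxproof} and \ref{sec:statproof} contain the proofs, except for the lower bounds in Appendix \ref{pf:lower}. Section \ref{sec:discuss} discusses limitations.

\medskip
\noindent{\bf Notations}: We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\norm{F}_p=(\EE|F|^p)^{1/p}$ for a function of standard Gaussian variables. The total variation norm is $\norm{\cdot}_\TV$, and $\cN(\epsilon,\cP,\dw)$ is a covering number. The Gaussian distribution with mean $y$ and covariance $\Sigma$ is $\sN(y,\Sigma)$. The map $\pi_B$ clips each coordinate to $[-B,B]$. Constants $c,C$ may change between occurrences and \emph{never depend on $D$}.

\section{Preliminary}\label{sec:pre}

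\subsection{Wasserstein distance and network architecture}
The distance $\dw$ is $d_\cF$ for the class of $1$-Lipschitz functions. We denote by ${\rm NN}(B,\kappa,L,J)$ the ReLU networks with output coordinates in $[-B,B]$, at most $L$ layers, and at most $J$ nonzero parameters, each of magnitude at most $\kappa$. By \cite[Proposition 3]{yarotsky}, multiplication on $[-1,1]^2$ can be approximated within $\epsilon$ using $O(\log(1/\epsilon))$ layers and parameters.

\subsection{Gaussian polynomials}
We use two standard dimension-free facts \cite{janson, nualart}. If $F$ is a polynomial of degree at most $m$ in standard Gaussian variables, with values in any Euclidean space, then
\begin{equation}\label{eq:hyper}
\norm{F}_p\le C(m,p)\norm{F}_2\quad(1\le p<\infty),\qquad\norm{\nabla F}_2\le\sqrt m\,\norm{F}_2 .
\end{equation}

We identify a tensor $T$ of order $k$ with a $k$-linear form. Let $I(T)$ be the combination of Hermite polynomials of degree exactly $k$ whose leading part is $T(z,\dots,z)$. It satisfies $\norm{I(T)}_2\le\sqrt{k!}\,|T|$, with equality for symmetric $T$, and $(z\cdot\nabla-\Delta)I(T)=kI(T)$. Every scalar polynomial is an orthogonal sum $\sum_kI(T_k)$ with $T_k$ symmetric of order $k$.

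We call $T$ a \emph{product} if, after permuting its arguments, $T=U\otimes V$ with $U$ and $V$ of positive order. In that case $I(T)-I(U)I(V)$ has degree less than $k$.

\section{Distribution estimation with unbounded latent dimension}\label{sec:theory}

\begin{assumption}\label{assump:poly}
The data distribution $\mu$ belongs to $\cP(m,q)$, where $m,q\ge1$.
\end{assumption}

The only normalization is on the second moment of the data. The generator and its latent dimension are unknown and may change with $n$.

\begin{theorem}[Distribution approximation theory]\label{thm:approx}
For every $\delta\in(0,1)$ there is $C=C(m,q,\delta)$ with the following property. For every $\epsilon\in(0,1/2)$ there is $B\le C\epsilon^{-\delta}$ such that (a) and (b) hold for all $\mu$ satisfying Assumption \ref{assump:poly}, and (c) holds.
\begin{enumerate}
\item[(a)] There are $r\le C$, $K\le C\epsilon^{-\delta}$, a polynomial $h:\RR^r\to\RR^q$ of degree at most $2^m$, points $y_k\in\RR^r$ and probabilities $p_k$ with
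\[
\dw\Big(\mu,~\sum_{k=1}^Kp_k\,(\pi_B\circ h)_\sharp\sN(y_k,I_r)\Big)\le\epsilon .
\]
The points $y_k$ and the coefficients of $h$ are bounded by $\epsilon^{-C}$.
\item[(b)] There is a network $g\in{\rm NN}(B,\epsilon^{-C},C\log(1/\epsilon),C\epsilon^{-\delta})$ with $r+1$ inputs such that $\dw(g_\sharp\gamma_{r+1},\mu)\le2\epsilon$.
\item[(c)] $\log\cN(\epsilon,\cP(m,q),\dw)\le C\epsilon^{-\delta}$.
\end{enumerate}
\end{theorem}

The network in (b) approximates the distribution only. The true generator, as a function, may depend on all of its $D$ inputs.

\begin{theorem}[Statistical estimation theory]\label{thm:main}
For every $\delta\in(0,1)$ there is $C=C(m,q,\delta)$ with the following property. For each $n\ge5$ there are finite classes $\cG$ and $\cF$ of ReLU networks, depending only on $(n,m,q,\delta)$, such that the solution of \eqref{eq:gan} with standard Gaussian $\rho$ satisfies
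\[
\EE\big[\dw(\hat g_\sharp\rho,\mu)\big]\le(1+2\sqrt q)\inf_{\nu\in\cP(m,q)}\dw(\nu,\mu)+Cn^{-\frac12+\delta}
\]
for every distribution $\mu$ on $\RR^q$ with finite mean. Each generator in $\cG$ has at most $C$ inputs, $C\log n$ layers and $Cn^{\delta}$ nonzero parameters.
\end{theorem}

The infimum vanishes under Assumption \ref{assump:poly}. By approximation in $L^2$, it also vanishes for normalized vectors of multiple Wiener integrals of order at most $m$, which is the case $D=\infty$. No estimator improves on $n^{-1/2}$, since $\cP(m,q)$ contains a Gaussian location family.

A lower bound on the average Jacobian gives the same rate in total variation. Let $\cP_\tau(m,q)$ consist of the members of $\cP(m,q)$ that have a generator of degree at most $m$ with $\EE\det(\nabla g\nabla g^\top)\ge\tau$. For $q=1$, it suffices that the variance be at least $\tau$.

\begin{corollary}\label{cor:tv}
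For $\tau>0$ and $\delta\in(0,1)$, there are finite classes of polynomial generators and of signed indicator discriminators for which \eqref{eq:gan} satisfies
\[
\sup_{\mu\in\cP_\tau(m,q)}\EE\norm{\hat g_\sharp\rho-\mu}_\TV\le C(m,q,\tau,\delta)\,n^{-\frac12+\delta}.
\]
\end{corollary}

The next result shows that the bound on the degree is what makes these rates possible. For an integer $s\ge1$, let $\mathcal S(s,q)$ consist of all $g_\sharp\gamma_D$ with $D\ge1$, $g\in C^\infty(\RR^D,\RR^q)$, $\norm{g}_2\le1$ and $\sup_z|\nabla^jg(z)|\le1$ for $1\le j\le s$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\ge2$ and $m_n=\lceil C(q)\log^5n\rceil$ with $C(q)$ large enough. With infima over all estimators,
\[
\inf_{\tilde\mu}\sup_{\mu\in\mathcal S(s,q)}\EE\,\dw(\tilde\mu,\mu)\ge\frac{c(s,q)\,n^{-1/q}}{\log^{2s}n},
\qquad
\inf_{\tilde\mu}\sup_{\mu\in\cP(m_n,q)}\EE\,\dw(\tilde\mu,\mu)\ge c(q)\,n^{-1/q}.
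\]
\end{theorem}

\section{Distribution estimation with low-dimensional structures}\label{sec:lowd}

We now place the data in $\RR^d$ with $d\ge q$ and consider the two structures studied in \cite{chen}. The first is an unknown linear subspace.

\begin{corollary}\label{cor:linear}
Let $\mu=A_\sharp\nu$, where $\nu\in\cP(m,q)$ and $A\in\RR^{d\times q}$ is unknown with orthonormal columns. For $n\ge q+5$, there is an estimator with $\EE\,\dw(\tilde\mu,\mu)\le C(m,q,\delta)\,n^{-1/2+\delta}$. The constant does not depend on $d$.
\end{corollary}

The second is a mixture of nonlinear components.

\begin{assumption}\label{assump:mix}
We have $\mu=\sum_{k=1}^{K_0}p_k(\Phi_k)_\sharp\nu_k$, where $\nu_k\in\cP(m,q)$, $q\ge2$, and each $\Phi_k:\RR^q\to\RR^d$ has $\alpha$-H\"older norm (including the supremum norm) at most $C_0$, with $\alpha\ge1$. The $p_k$, $\Phi_k$ and $\nu_k$ are unknown.
\end{assumption}

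This contains the mixture model of \cite{chen}, because a smooth map with bounded derivatives sends a Gaussian distribution to the uniform distribution on the cube.

\begin{theorem}\label{thm:mix}
Suppose Assumption \ref{assump:mix} holds. For every $\delta>0$ there are finite classes of ReLU networks for which \eqref{eq:gan} satisfies
\[
\EE\big[\dw(\hat g_\sharp\rho,\mu)\big]\le Cn^{-\frac{\alpha}{2\alpha+q-2}+\delta},\qquad C=C(m,q,d,\alpha,K_0,C_0,\delta).
\]
\end{theorem}

The exponent $\alpha/(2\alpha+q-2)$ is minimax already for one component with a known $q$-dimensional latent distribution \cite{chae, sal}.

\section{Related work}\label{sec:related}

\noindent$\bullet$ {\bf Statistical properties of GANs}. Table \ref{tab} lists rates for data generated from $D$ latent variables. Tang and Yang \cite{tang} found the minimax rates on unknown manifolds, and Wang et al.\ \cite{wang} studied the input dimension of the \emph{fitted} generator. Our concern is the size of the \emph{true} generator. The finite discriminator classes that we use are due to Yatracos \cite{yatracos} for total variation and to Chae \cite{chae} for the Wasserstein distance.

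\begin{table}[h]
\caption{Wasserstein-1 rates for $D,q\ge3$, up to logarithms. The last column says whether the bound remains informative for arbitrarily large $D$.}
\label{tab}
\centering
\begin{tabular}{l|l|l|c}
\hline
 & True generator & Rate & Uniform in $D$\\\hline
\cite{chen} & H\"older mixture & $n^{-1/(D+\delta)}$ & No\\
\cite{schreuder} & Lipschitz & $n^{-1/D}$ & No\\
\cite{chae} & $\alpha$-H\"older & $n^{-\alpha/(2\alpha+D)}$ & No\\
\cite{sal} & $\alpha$-H\"older & $n^{-\alpha/(2\alpha+D-2)}$ & No\\
Counting parameters & Degree $m$ & $(D^m/n)^{1/2}$ & No\\
Empirical distribution & Degree $m$ & $n^{-1/q}$ & Yes\\\hline
{\bf Theorem \ref{thm:main}} & Degree $m$ & $n^{-1/2+\delta}$ & Yes\\\hline
\end{tabular}
\end{table}

\noindent$\bullet$ {\bf Learning polynomial generators}. Chen, Li, Li and Zhang \cite{cllz} give efficient algorithms for randomly perturbed polynomial generators whose output dimension is large relative to the latent dimension. We treat worst-case generators in the opposite regime, with no claim of efficiency. Sample bounds independent of the number of hidden variables are known for sums of independent Bernoulli variables \cite{dds}. Theorem \ref{thm:main} can be viewed as a nonlinear Gaussian counterpart.

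\medskip
\noindent$\bullet$ {\bf Laws of Gaussian polynomials}. Bogachev, Kosov and Zelenov \cite{bkz} proved fractional smoothness of these laws, of order $1/m$ when $q=1$. Used in a kernel estimator, this gives the total variation rate $n^{-1/(m+2)}$ up to logarithms, which Corollary \ref{cor:tv} improves. Herry, Malicet and Poly \cite{hmp} obtain higher smoothness near the Gaussian law from negative moments of the gradient. The dimension reduction of \cite{gkr} leaves a number of variables polynomial in $1/\epsilon$, so it does not yield Theorem \ref{thm:approx}(c).

\medskip
\noindent$\star$ {\it Regularity lemmas}. Lemmas \ref{lem:dichotomy} and \ref{lem:regular} are variants of Kane's structure theory \cite{kane1, kane2}, which parallels the finite field theory of Green and Tao \cite{gt}. We give a short self-contained proof of the version we need. It adapts a differentiation argument of Bik, Draisma and Eggermont \cite{bde} and the monotonicity of analytic rank under restriction \cite{lovett}.

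\medskip
\noindent$\star$ {\it Gaussian mixtures}. Correcting a density so that it becomes a Gaussian mixture follows \cite{krv}. Reducing the number of components by Carath\'eodory's theorem follows \cite{gv}, but in $r$ variables that argument has an exponent proportional to $r$. Lemma \ref{lem:dimension} replaces $r$ by $q$. That lemma is an elementary uniform version of the growth bounds in Bernstein's theory of holonomic modules \cite{bernstein}, proved by a reduction of Griffiths--Dwork type. Its combination with the regularity lemma is the main new idea of this paper.

\section{Proof of approximation theory}\label{sec:approxproof}

Throughout this section, $\theta\in(0,1/2]$ is a small parameter. It will eventually be a small power of $\epsilon$. Constants never depend on $\theta$.

\subsection{A dichotomy for tensors}

\begin{definition}
A tensor $T$ of order $k$ on $\RR^D$ is \emph{$(N,\theta)$-regular} if, for independent $X_i\sim\gamma_D$,
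\[
\PP\big(|T(X_1,\dots,X_{k-1},\cdot)|\le\eta\big)\le(\eta/\theta^2)^N\quad\text{for all }\eta>0 .
\]
\end{definition}
Regularity is preserved when $N$ decreases.

\begin{lemma}\label{lem:dichotomy}
For all integers $k,N\ge1$ there are $C,\theta_0>0$ such that the following holds for $\theta\le\theta_0$. Every tensor $T$ of order $k$ with $|T|=1$ is either $(N,\theta)$-regular, or within distance $\theta$ of a sum of at most $C$ products, each of norm at most $\theta^{-k-1}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dichotomy}]
Unit vectors are regular, so let $k\ge2$. Constants depend only on $k$ and $N$. Put $\ell=(N+1)^{k-1}$. Take independent vectors $Y^j_a\sim\gamma_D$ for $j<k$, $a\le N+1$, and $Y^k_b\sim\gamma_D$ for $b\le\ell$. Form the $\ell\times\ell$ matrix
\[
\sM_{\mathbf a,b}=T(Y^1_{a_1},\dots,Y^{k-1}_{a_{k-1}},Y^k_b),\qquad\mathbf a\in\{1,\dots,N+1\}^{k-1}.
\]
Let $\omega_j$ be the largest $L^2$ norm of a $j\times j$ minor of $\sM$, with $\omega_0=1$. Let $\vartheta=\theta/C_1$, where $C_1\ge1$ is fixed in Case 1.

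\medskip
\noindent$\bullet$ {\bf (Case 1)} $\omega_j<\vartheta\omega_{j-1}$ for some $j$. Take the least such $j$. Then $\omega_{j-1}>0$ and $\omega_{j-i}\le\vartheta^{1-i}\omega_{j-1}$ for $1\le i\le j$. Choose a minor $F_0$ of size $j-1$ with $\norm{F_0}_2=\omega_{j-1}$. Add a row $\mathbf a$ and a column $b$ to obtain a minor $F$ of size $j$.

Differentiate $F$ once in each of the $k$ vectors $Y^1_{a_1},\dots,Y^{k-1}_{a_{k-1}},Y^k_b$. The result is a random tensor $W$ of order $k$, and \eqref{eq:hyper} gives $\norm W_2\le C\norm F_2\le C\vartheta\omega_{j-1}$.

In the Leibniz rule, the $k$ derivatives are distributed among the entries of the determinant. Only the entry $(\mathbf a,b)$ can receive all of them, and this contributes $\pm F_0T$. In every other nonzero term they fall on $i\ge2$ entries. Such a term is, up to sign, a minor of size $j-i$ times a tensor product of $i$ partial contractions of $T$ with independent Gaussian vectors. Each contraction has $L^2$ norm $1$. By H\"older's inequality and \eqref{eq:hyper},
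\[
W=\pm F_0T+\sum_{u\le C}\Pi_u,\qquad\norm{\Pi_u}_2\le C\vartheta^{-k}\omega_{j-1},
\]
where each $\Pi_u$ is a product. Hence there is a constant $C_1$, independent of $\vartheta$, with
\[
\EE\Big[\vartheta^{-2}|W|^2+\vartheta^{2k}\sum_u|\Pi_u|^2\Big]<C_1^2\,\EE[F_0^2].
\]
Some realization satisfies this strict inequality without the expectations. Dividing by $F_0$ places $T$ within $C_1\vartheta=\theta$ of a sum of products of norm at most $C_1\vartheta^{-k}$. This is at most $\theta^{-k-1}$ for small $\theta$.

\medskip
\noindent$\bullet$ {\bf (Case 2)} $\omega_j\ge\vartheta\omega_{j-1}$ for all $j$. By \eqref{eq:hyper} and the Paley--Zygmund inequality, $|\det\sM|\ge\omega_\ell/2>0$ with probability at least a constant $2p_0>0$. By Markov's inequality, all cofactors are at most $C\omega_{\ell-1}$ outside an event of probability $p_0$. Cramer's rule gives
\begin{equation}\label{eq:smin}
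\PP\big(\sigma_{\min}(\sM)\ge c\theta\big)\ge p_0 .
\end{equation}

To transfer this information to $T$, define for any $k$-linear form $S$ on a product of Euclidean spaces
\[
\bias(S)=\EE\,e^{\mathrm iS(X_1,\dots,X_k)}=\EE\,e^{-|v_j|^2/2}.
\]
Here the $X_i$ are independent standard Gaussian vectors, $j$ is arbitrary, and $v_j$ is the contraction of $S$ with all $X_i$, $i\ne j$.

Let $Y$ be an independent standard Gaussian matrix with at most $\ell$ columns. Obtain $S'$ from $S$ by composing its $j$-th argument with $sY$, where $s>0$. Then $\bias(S')=\EE_X\,e^{-s^2|Y^\top v_j|^2/2}$. For every fixed $v$ we have $\PP(s|Y^\top v|>|v|)\le s^2\ell$. Therefore $\EE_Y(\bias(S)-\bias(S'))_+\le s^2\ell\,\bias(S)$, and
\[
\PP_Y\big(\bias(S')<\bias(S)/2\big)\le2s^2\ell .
\]
Fix $s$ with $2ks^2\ell<p_0$. Apply this bound successively to the $k$ arguments of $T/\eta$, using the matrices $Y^1,\dots,Y^k$. The resulting tensor is $s^k\sM/\eta$. Thus some realization lies in the event of \eqref{eq:smin} and satisfies $\bias(T/\eta)\le2^k\bias(s^k\sM/\eta)$. For independent $x_i\sim\gamma_{N+1}$, it follows that
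\[
\bias(T/\eta)\le2^k\,\EE\exp\Big(-c\,(\theta/\eta)^2\prod_{i<k}|x_i|^2\Big)\le C(\eta/\theta)^N,
\]
because $\EE|x_i|^{-N}<\infty$. Finally, $\PP(|T(X_1,\dots,X_{k-1},\cdot)|\le\eta)\le e^{1/2}\bias(T/\eta)$. For small $\theta$ this is at most $(\eta/\theta^2)^N$.
\end{proof}

\subsection{Decomposition into a regular family}

\begin{definition}
A \emph{family} of size $r$ and order at most $m$ is a vector $Q=(I(T_1),\dots,I(T_r))$. Here the $T_i$ are symmetric tensors of orders between $1$ and $m$, and those of equal order are orthonormal. The family is \emph{$(N,\theta)$-regular} if, for each $k$, every unit tensor in the span of its tensors of order $k$ is $(N,\theta)$-regular.
\end{definition}

\begin{lemma}\label{lem:regular}
Let $m\ge0$ and $q,A\ge1$ be integers, and let $\Lambda$ be a nondecreasing function with positive integer values. There are $R,\theta_0>0$ such that the following holds for $\theta\le\theta_0$. For every polynomial $g:\RR^D\to\RR^q$ of degree at most $m$ with $\norm g_2\le\theta^{-A}$,
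\[
\norm{g-h(Q)}_2\le\theta^A
\]
for some $(\Lambda(r),\theta)$-regular family $Q$ of size $r\le R$ and order at most $m$, and some polynomial $h$ of degree at most $2^m$ with coefficients bounded by $\theta^{-R}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
We use induction on $m$, for all $(q,A,\Lambda)$ at once. For $m=0$, take the empty family.

Let $m\ge1$. Let $\sE_0$ be the linear map from $\RR^q$ to symmetric tensors of order $m$ for which $u\cdot g-I(\sE_0u)$ has degree less than $m$. Its operator norm is at most $\theta^{-A}$. We construct maps
\begin{equation}\label{eq:Ej}
\sE_ju=\sE_0u-\sum_{i<j}(w_i\cdot u)\,{\rm Sym}(S_i),\qquad|w_i|\le\norm{\sE_i}_{\rm op}\le2^i\theta^{-A}.
\end{equation}
Here ${\rm Sym}$ is symmetrization and $S_i$ is a sum of at most $C_i$ products of norm at most $\theta^{-m-1}$. The constants at stage $j$ depend only on $(j,m,q,A,\Lambda)$. We will bound the number of stages, so one $\theta_0$ serves for all of them.

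\medskip
\noindent{\bf Step 1) Lower degrees.} Write each product in the $S_i$ as $U\otimes V$ with $|U|=1$. Comparing leading parts in \eqref{eq:Ej},
\[
u\cdot g=I(\sE_ju)+\sum_{i<j}(w_i\cdot u)\sum_{U\otimes V\text{ in }S_i}I(U)I(V)+u\cdot g_0,\qquad\deg g_0<m .
\]
Collect $g_0$ and all $I(U)$, $I(V)$ in a vector $g'$ of bounded length. It has degree less than $m$, and $\norm{g'}_2\le C\theta^{-A-m-1}$ by \eqref{eq:hyper}. We then have $u\cdot g=I(\sE_ju)+u\cdot\Psi(g')$, where $\Psi$ is quadratic with coefficients at most $C\theta^{-A}$.

Apply the induction hypothesis to $g'$, with exponent $3A+m+2$ and function $r\mapsto\Lambda(r+q)$. It gives a polynomial $h'$ and a $(\Lambda(r'+q),\theta)$-regular family $Q'$ of size $r'\le R_j$ and order less than $m$. By H\"older's inequality and \eqref{eq:hyper},
\[
\norm{\Psi(g')-\Psi(h'(Q'))}_2\le C\theta^{-A}\,\theta^{-A-m-1}\,\theta^{3A+m+2}=C\theta^{A+1}.
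\]

\noindent{\bf Step 2) Top degree.} Take a singular value decomposition $\sE_ju=\sum_i\sigma_i(u_i\cdot u)T_i$. Call $i$ \emph{active} if $\sigma_i>\theta^{A+1}$.

Suppose every unit tensor in the span of the active $T_i$ is $(\Lambda(R_j+q),\theta)$-regular. Then we stop. We append the active $I(T_i)$ to $Q'$, and approximate $g$ by
\[
\Psi(h'(Q'))+\sum_{i\text{ active}}\sigma_iI(T_i)\,u_i .
\]
The error is at most $C\theta^{A+1}\le\theta^A$. The new family has size $r\le r'+q$, so it is $(\Lambda(r),\theta)$-regular. The bounds on the degree and coefficients of $h$ follow from those for $\Psi$ and $h'$.

Otherwise, Lemma \ref{lem:dichotomy} gives a unit tensor $T$ in that span and a sum $S_j$ of at most $C_j$ products with $|T-{\rm Sym}(S_j)|\le|T-S_j|\le\theta$. Set $w_j=\sE_j^*T$ and define $\sE_{j+1}$ by \eqref{eq:Ej}.

\medskip
\noindent{\bf Step 3) Termination.} We have
\[
\sE_{j+1}u=\big[\sE_ju-(w_j\cdot u)T\big]+(w_j\cdot u)\big(T-{\rm Sym}(S_j)\big),
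\]
and the bracket is the projection of $\sE_ju$ onto $T^\perp$. Therefore
\[
|\sE_{j+1}u|^2\le2|\sE_ju|^2-2(1-\theta^2)(w_j\cdot u)^2 .
\]
In particular, the norm bound in \eqref{eq:Ej} persists. Put $G_j=\sE_j^*\sE_j+\theta^{2A+4}I_q$. Since $T$ lies in the active span,
\[
w_j^\top G_j^{-1}w_j=\sum_i\langle T,T_i\rangle^2\frac{\sigma_i^2}{\sigma_i^2+\theta^{2A+4}}\ge1-\theta^2 .
\]
The last two displays give
\[
\det G_{j+1}\le2^q\det\big(G_j-(1-\theta^2)w_jw_j^\top\big)\le2^{q+1}\theta^2\det G_j\le\theta\det G_j .
\]
But $\det G_0\le\theta^{-q(2A+1)}$ and $\det G_j\ge\theta^{q(2A+4)}$. So the construction stops by stage $q(4A+5)$.
\end{proof}

\subsection{Regular families are nearly Gaussian mixtures}

In the next lemma it is essential that the exponent $16m+1$ depends on neither $r$ nor $A$.

\begin{lemma}\label{lem:mixture}
Let $A\ge2$ be an integer and $\Lambda(r)=m2^{m+2}(2r+16A^2+1)$. Let $Q$ be a $(\Lambda(r),\theta)$-regular family of size $r\ge1$ and order at most $m$. Put $\lambda=\theta^{16m+1}$. There is a probability measure $\nu$ on $\{|y|\le1/\theta\}$ with
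\[
\norm{Q_\sharp\gamma_D-\nu*\sN(0,\lambda^2I_r)}_\TV\le C(m,r,A)\,\theta^A .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mixture}]
Write $N=\Lambda(r)$ and $p=16A^2$.

\medskip
\noindent{\bf Step 1) One gradient.} Fix a unit vector $\xi\in\RR^r$ and $0<\eta\le\theta^{4m}$. Then $F=\xi\cdot Q=\sum_{k=1}^mt_kI(T^{(k)})$, where $t_k\ge0$, $\sum_kt_k^2=1$, and $T^{(k)}$ is a regular unit tensor of order $k$ whenever $t_k>0$.

Let $s_k=\eta+\sum_{j>k}t_j$. Since $s_0\ge1$ and $s_m=\eta$, some $k$ has $s_{k-1}/s_k\ge\eta^{-1/m}\ge2$. For this $k$ we have $s_k/t_k\le2\eta^{1/m}$.

Suppose $k\ge2$. Take independent $X_i^0,X_i^1\sim\gamma_D$ and set $Z^e=(k-1)^{-1/2}\sum_{i<k}X_i^{e_i}$ for $e\in\{0,1\}^{k-1}$. Applying the Cauchy--Schwarz inequality once in each variable gives the decoupling inequality
\[
\PP(|\nabla F|\le\eta)^{2^{k-1}}\le\PP\big(|\nabla F(Z^e)|\le\eta\text{ for all }e\big).
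\]
Consider $\sum_e(-1)^{\sum_ie_i}\nabla F(Z^e)$, a finite difference of order $k-1$. The components of $F$ of order less than $k$ contribute zero. The component of order $k$ contributes $c_kt_kv$, where $c_k>0$ and $v$ has the law of $T^{(k)}(X_1,\dots,X_{k-1},\cdot)$. The higher components contribute a vector $W$ with $\norm W_N\le Cs_k$, by \eqref{eq:hyper}. So the event on the right implies
\[
t_k|v|\le C(\eta+|W|).
\]
For $k=1$, the event $|\nabla F|\le\eta$ implies the same inequality directly, with $v=T^{(1)}$.

Regularity gives $\norm{1/|v|}_{2N/3}\le C\theta^{-2}$. By Markov's inequality with exponent $N/3$ and the Cauchy--Schwarz inequality,
\[
\PP(|\nabla F|\le\eta)^{2^{k-1}}\le C\Big(\frac{s_k}{t_k\theta^2}\Big)^{N/3}\le C\eta^{N/(6m)} .
\]
Our choice of $N$ now yields $\PP(|\nabla F|\le\eta)\le C\eta^{2r+p+1}$.

\medskip
\noindent{\bf Step 2) All gradients.} Let $\sigma=\min_{|\xi|=1}|\nabla(\xi\cdot Q)|$ and $\eta\le\theta^{4m}/2$. Take an $\eta^2$-net of the unit sphere with at most $(3/\eta^2)^r$ points. If $\sigma\le\eta$ and $|\nabla Q|\le1/\eta$, then some net point has $|\nabla(\xi\cdot Q)|\le2\eta$. Step 1 and \eqref{eq:hyper} give $\PP(\sigma\le\eta)\le C\eta^{p+1}$. Consequently,
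\begin{equation}\label{eq:negmom}
\norm{1/\sigma}_p\le C\theta^{-4m}.
\end{equation}

\noindent{\bf Step 3) Integration by parts.} We use the standard Malliavin formula \cite{nualart}. Let $\Gamma_{ij}=\nabla Q_i\cdot\nabla Q_j$, and let $k_j$ be the order of $Q_j$. The entries $\Gamma^{ij}$ of $\Gamma^{-1}$ are bounded by $\sigma^{-2}$. If $f$ is bounded and smooth with bounded derivatives, then
\begin{equation}\label{eq:ibp}
\EE[\partial_if(Q)\,G]=\EE\Big[f(Q)\sum_j\big(k_jQ_jG\,\Gamma^{ij}-\nabla(G\,\Gamma^{ij})\cdot\nabla Q_j\big)\Big].
\end{equation}
We apply \eqref{eq:ibp} at most $2A$ times, starting from $G=1$. Each application is justified by replacing $\Gamma$ with $\Gamma+sI_r$ and letting $s\downarrow0$, with domination supplied by \eqref{eq:negmom}.

Since $\partial\Gamma^{-1}=-\Gamma^{-1}(\partial\Gamma)\Gamma^{-1}$, each application adds at most two entries of $\Gamma^{-1}$ to each term. All other factors are built from the $Q_j$ by products and inner products of gradients, so their moments are bounded by \eqref{eq:hyper}. We obtain random variables $H_0=1,H_1,\dots,H_A$, not depending on $f$, with
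\[
\EE[(\Delta^jf)(Q)]=\EE[f(Q)H_j],\qquad\norm{H_j}_A\le C\big(1+\norm{1/\sigma}_{p}\big)^{8j}\le C\theta^{-32mj}.
\]

\noindent{\bf Step 4) Reversing the heat flow.} Let $|f|\le1$, $f_s=e^{s\Delta}f$ and $t=\lambda^2/2$. Then $\norm{t^jH_j}_A\le C\theta^{2j}$. The $j$-th derivative of $s\mapsto\EE f_s(Q)$ is $\EE[f_s(Q)H_j]$. A Taylor expansion at $s=t$, evaluated at $s=0$, gives
\[
\big|\EE f(Q)-\EE[f_t(Q)H]\big|\le C\theta^{2A},\qquad H=\sum_{j<A}\frac{(-t)^j}{j!}H_j .
\]
Here $\EE H=1$ and $\norm{H-1}_A\le C\theta^2$.

On the event $\Omega=\{|H-1|\le1,~|Q|\le1/\theta\}$ we have $H\ge0$. Markov's inequality gives $\PP(\Omega^c)\le C\theta^{2A}$, and hence $\EE[|H|\mathbf 1_{\Omega^c}]\le C\theta^A$. We may assume this bound is below $1/2$, since otherwise the lemma is trivial. Let $\nu$ be the normalization of $Q_\sharp(H\mathbf 1_\Omega\gamma_D)$. Then $|\EE f(Q)-\int f_t\,d\nu|\le C\theta^A$ for all such $f$, which is the claim.
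\end{proof}

\subsection{Few components survive a polynomial map}

Polynomials of degree $N$ in $r$ variables form a space of dimension of order $N^r$. Their pushforwards span a much smaller space.

\begin{lemma}\label{lem:dimension}
Let $h:\RR^r\to\RR^q$ be any polynomial map of degree at most $e\ge1$. The space of signed measures $V_N=\{h_\sharp(a\gamma_r):a\text{ a polynomial},\ \deg a\le N\}$ satisfies
\[
\dim V_N\le(e+1)^r\binom{N+q}{q}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dimension}]
Obtain $h_t$ from $h$ by adding $t\sum_ix_i^{e+2}/(e+2)$ to its first coordinate. Let
\[
J_t[a](\xi)=\int a(x)\exp\big(\mathrm i\,\xi\cdot h_t(x)\big)\,d\gamma_r(x),\qquad\xi\in\RR^q,
\]
which is the Fourier transform of $(h_t)_\sharp(a\gamma_r)$. Integration by parts in $x_i$ gives, for every polynomial $b$,
\begin{equation}\label{eq:reduce}
\mathrm i\,t\,\xi_1J_t[x_i^{e+1}b]=J_t[x_ib-\partial_ib]-\mathrm i\sum_{l=1}^q\xi_l\,J_t[b\,\partial_ih_l].
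\end{equation}
Every polynomial on the right has smaller degree than $x_i^{e+1}b$.

Call a monomial \emph{basic} if all its exponents are at most $e$. There are $(e+1)^r$ basic monomials. Fix $t\ne0$. We claim that whenever $\deg a\le N$,
\[
\xi_1^N\,J_t[a](\xi)=\sum_{x^\beta\text{ basic}}c_\beta(\xi)\,J_t[x^\beta](\xi)
\]
for complex polynomials $c_\beta$ of degree at most $N$. By linearity, it suffices to consider a monomial $a$. If $a$ is basic, the claim is clear. Otherwise $a=x_i^{e+1}b$ for some $i$, and the claim follows from \eqref{eq:reduce} by induction on $N$.

Multiplication by $\xi_1^N$ is injective on continuous functions. So for $t\ne0$, the functions $J_t[a]$ with $\deg a\le N$ span a space of dimension at most $(e+1)^r\binom{N+q}q$.

Now suppose that $h_\sharp(a_1\gamma_r),\dots,h_\sharp(a_s\gamma_r)$ are linearly independent. Their Fourier transforms are independent over $\mathbb C$, so $\det(J_0[a_i](\xi^{(j)}))_{i,j}\ne0$ for some points $\xi^{(j)}$. By continuity, the determinant stays nonzero for small $t\ne0$. Hence $s$ obeys the same bound.
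\end{proof}

\begin{lemma}\label{lem:sparse}
Let $h$ be as in Lemma \ref{lem:dimension}, let $\nu$ be a probability measure on $\{|y|\le\varrho\}\subset\RR^r$, and let $N\ge6\varrho^2$ be an integer. There is a probability measure $\nu'$ on the same ball, with at most $(e+1)^r\binom{N+q}q+1$ atoms, such that
\[
\norm{h_\sharp(\nu*\gamma_r)-h_\sharp(\nu'*\gamma_r)}_\TV\le2^{1-N/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
The density of $\sN(y,I_r)$ with respect to $\gamma_r$ is $\exp(y\cdot x-|y|^2/2)$. Its Hermite component of degree $j$ has squared norm $|y|^{2j}/j!$. Let $a_y$ be the sum of the components with $j\le N$. For $|y|\le\varrho$,
\[
\norm{\sN(y,I_r)-a_y\gamma_r}_\TV^2\le\sum_{j>N}\frac{\varrho^{2j}}{j!}\le\sum_{j>N}2^{-j}=2^{-N}.
\]
The map $y\mapsto h_\sharp(a_y\gamma_r)\in V_N$ is continuous on the ball. By Carath\'eodory's theorem, its average under $\nu$ equals its average under some $\nu'$ with at most $\dim V_N+1$ atoms. Pushforward does not increase total variation, so the triangle inequality finishes the proof.
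\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

It suffices to treat $\epsilon\le\epsilon_0(m,q,\delta)$, since the approximation for $\epsilon_0$ serves for larger $\epsilon$. Put
\[
B=\epsilon^{-\delta},\qquad\theta=\epsilon^{\frac{\delta}{q(32m+4)}},\qquad A=\Big\lceil\frac{3q(32m+4)}{\delta}\Big\rceil,
\]
so that $\theta^A\le\epsilon^3$. Write $\mu=g_\sharp\gamma_D$.

\medskip
\noindent$\bullet$ {\bf Constructing the mixture}. Apply Lemma \ref{lem:regular} with the function $\Lambda$ of Lemma \ref{lem:mixture}. We obtain $\norm{g-h_0(Q)}_2\le\epsilon^3$, where $Q$ has size $r\le R(m,q,\delta)$. If $r=0$, a constant generator suffices. Otherwise, Lemma \ref{lem:mixture} shows that the law of $Q/\lambda$ is within $C\epsilon^3$ in total variation of $\nu*\gamma_r$, where $\nu$ is supported on the ball of radius $\varrho=\theta^{-16m-2}$.

Apply Lemma \ref{lem:sparse} to $h(x)=h_0(\lambda x)$ with $N=\lceil6\varrho^2\rceil$. The resulting measure $\nu'=\sum_kp_k\delta_{y_k}$ has
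\[
K\le CN^q\le C\theta^{-q(32m+4)}=C\epsilon^{-\delta}
\]
atoms. The law of $h_0(Q)$ is within $C\epsilon^3$ of $h_\sharp(\nu'*\gamma_r)$ in total variation.

The map $\pi_B$ is $1$-Lipschitz and its image has diameter $2\sqrt qB$. Hence
\[
\dw\big(\mu,(\pi_B\circ h)_\sharp(\nu'*\gamma_r)\big)\le\EE|g-\pi_B(g)|+\epsilon^3+CB\epsilon^3 .
\]
The first term is at most $B^{1-p}\norm g_p^p\le C\epsilon^2$, by \eqref{eq:hyper} with $p=1+2/\delta$. The total is at most $C\epsilon^2\le\epsilon$. This proves (a).

\medskip
\noindent$\bullet$ {\bf Constructing the network}. As in \cite{chen}, one extra latent coordinate $x_0$ selects the component. Choose a step function $y(x_0)$ that equals $y_k$ with probability $p_k$. Outside an event of probability $c\epsilon/B$, it agrees with a continuous piecewise linear function with $O(K)$ breakpoints, whose breakpoints and slopes are bounded by $\epsilon^{-C}$. This function is a ReLU network with $O(K)$ parameters.

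For $x\sim\gamma_r$, the vector $y(x_0)+x$ lies in a cube of radius $\epsilon^{-C}$ outside another event of probability $c\epsilon/B$. The polynomial $h$ needs a bounded number of multiplications. After rescaling, it can therefore be approximated within $\epsilon/2$ on that cube using $O(\log(1/\epsilon))$ layers and parameters. One more layer computes $\pi_B$ exactly. For small $c$, the exceptional events cost at most $\epsilon/2$ in $\dw$. This proves (b).

\medskip
\noindent$\bullet$ {\bf Bounding the covering number}. The mixtures in (a) have $O(K)$ parameters, each bounded by $\epsilon^{-C}$. On this parameter set, the mixture is an $\epsilon^{-C'}$-Lipschitz function of the parameters with respect to $\dw$. Rounding the parameters gives a $2\epsilon$-net of log-cardinality at most $C\epsilon^{-\delta}\log(1/\epsilon)$. Using this with $\epsilon/2$ and $\delta/2$ proves (c). \qed

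\section{Proof of statistical theory}\label{sec:statproof}

The following oracle inequality is a ReLU version of the construction in \cite{chae}.

\begin{lemma}\label{lem:oracle}
Let $\cG$ be a finite class of generators with values in $[-B,B]^d$, and let $0<\epsilon\le B$. There is a symmetric class $\cF$ of at most $2|\cG|^2$ ReLU networks, each $\sqrt d$-Lipschitz and bounded by $C(d)B$, such that the solution of \eqref{eq:gan} satisfies
\[
\dw(\hat g_\sharp\rho,\mu)\le(1+2\sqrt d)\min_{g\in\cG}\dw(g_\sharp\rho,\mu)+\epsilon+2d_\cF(\hat\mu_n,\mu).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
For each pair $g,g'\in\cG$, choose a $1$-Lipschitz function $f$ with $f(0)=0$ that attains $\dw(g_\sharp\rho,g'_\sharp\rho)$. Define
\[
\tilde f(x)=\min_a\Big\{f(a)+\sum_{i=1}^d|\pi_B(x)_i-a_i|\Big\},
\]
where $a$ runs over a fine finite grid in the cube. This is a $\sqrt d$-Lipschitz ReLU network with $f\le\tilde f\le f+\epsilon$ on the cube. Let $\cF$ consist of all $\pm\tilde f$. For every $g\in\cG$, the optimality of $\hat g$ gives
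\[
\dw(\hat g_\sharp\rho,g_\sharp\rho)-\epsilon\le d_\cF(\hat g_\sharp\rho,g_\sharp\rho)\le2d_\cF(g_\sharp\rho,\hat\mu_n)\le2\sqrt d\,\dw(g_\sharp\rho,\mu)+2d_\cF(\hat\mu_n,\mu).
\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\epsilon=n^{-1/2}$. By Theorem \ref{thm:approx}(c), the class $\cP(m,q)$ contains a $2\epsilon$-net of log-cardinality at most $Cn^{\delta/2}$. Let $\cG$ consist of the networks that Theorem \ref{thm:approx}(b) assigns to the members of this net, padded to a common input dimension. Their outputs are bounded by $B\le Cn^{\delta/2}$.

For the class $\cF$ of Lemma \ref{lem:oracle}, Hoeffding's maximal inequality gives
\[
\EE\,d_\cF(\hat\mu_n,\mu)\le CB\sqrt{\log(2|\cF|)/n}\le Cn^{-1/2+\delta}.
\]
Also $\min_{g\in\cG}\dw(g_\sharp\rho,\mu)\le\inf_{\nu\in\cP(m,q)}\dw(\nu,\mu)+4\epsilon$. Substituting both bounds into Lemma \ref{lem:oracle} proves the theorem.
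\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tv}]
We use the following result of \cite[Section 4]{bkz}. Consider Gaussian polynomial maps into $\RR^q$ with degree at most $m$, coordinate variances at most $1$ and $\EE\det(\nabla g\nabla g^\top)\ge\tau$. The laws of any two such maps satisfy $\norm{\nu-\nu'}_\TV\le C\,\dw(\nu,\nu')^{c}$, where $c,C>0$ depend only on $(m,q,\tau)$.

By Theorem \ref{thm:approx}(c) with $c\delta$ in place of $\delta$, the class $\cP_\tau(m,q)$ therefore contains an $n^{-1/2}$-net in total variation of log-cardinality at most $Cn^{\delta}$. Let $\cG$ generate this net. For each pair of its members, put into $\cF$ both signs of the indicator of a positive set in the Hahn decomposition of their difference. Then $2d_\cF\le\norm\cdot_\TV$, with equality on the net. The preceding two proofs now apply with $\norm\cdot_\TV$ in place of $\dw$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
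Let $\mathcal V$ be the linear span of the support of $\mu$. The zero set of a nonzero polynomial is null, so every proper subspace of $\mathcal V$ has $\mu$-measure zero. Hence the first $q$ samples span $\mathcal V$ almost surely.

Use them to choose $U\in\RR^{d\times q}$ with orthonormal columns whose range contains $\mathcal V$. Then $U^\top_\sharp\mu\in\cP(m,q)$. Apply Theorem \ref{thm:main} to the projections of the remaining samples, and return $(U\circ\hat g)_\sharp\rho$. Since $U$ is an isometry, the error is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Put $\epsilon=n^{-\alpha/(2\alpha+q-2)}$, $H=\epsilon^{-q/\alpha}$ and $B=n^{\delta'}$ with $\delta'>0$ small. We write $\lesssim$ for inequality up to a factor $Cn^{O(\delta')}$.

\medskip
\noindent$\bullet$ {\bf Bounding approximation error}. By \eqref{eq:hyper}, replacing $\nu_k$ with $(\pi_B)_\sharp\nu_k$ changes it by at most $C/n$, both in $\dw$ and in total variation. Let $\mu'$ be the resulting mixture. The H\"older ball restricted to $[-B,B]^q$ has an $\epsilon$-net in the supremum norm of log-cardinality at most $CB^qH$ \cite[Theorem 2.7.1]{vw}. By Theorem \ref{thm:approx}(c), nets for the $\nu_k$ and the $p_k$ add at most $Cn^{\delta'}$.

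The $\Phi_k$ are uniformly Lipschitz, so the model has a $C\epsilon$-net in $\dw$ of log-cardinality $\lesssim H$. We realize each member within $\epsilon$ by a ReLU generator with values in $[-C_0,C_0]^d$, for instance by approximating a step function of one latent coordinate. This defines $\cG$. Take $\cF$ from Lemma \ref{lem:oracle}.

\medskip
\noindent$\bullet$ {\bf Bounding statistical error}. Since $\cF$ is uniformly bounded, replacing $\mu$ with $\mu'$ changes $\EE\,d_\cF(\hat\mu_n,\mu)$ by at most $C/n$. The support of $\mu'$ is covered by $C(B/u)^q$ balls of radius $u$. On this support, the uniform $u$-entropy of the finite Lipschitz class $\cF$ is therefore $\lesssim\min\{H,u^{-q}\}$ for $1/n\le u\le C$. Dudley's entropy integral \cite{vw} gives
\[
\EE\,d_\cF(\hat\mu_n,\mu)\lesssim\frac1n+\frac1{\sqrt n}\int_{1/n}^{C}\min\{H,u^{-q}\}^{1/2}du\lesssim n^{-\frac12}H^{\frac12-\frac1q}=\epsilon .
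\]
Lemma \ref{lem:oracle} completes the proof.
\end{proof}

\section{Conclusion and discussion}\label{sec:discuss}

For polynomial generators with Gaussian input, the degree and the output dimension alone control how hard the distribution is to describe and to estimate. The minimax exponent is $1/2$, however large the network that produced the data. We close with the limits of this result.

\medskip
\noindent{\bf Size of the constants}. The recursion in Lemma \ref{lem:regular} makes $C(m,q,\delta)$ extremely large. The theorems identify exponents and do not give practical sample sizes. We do not know whether the entropy of $\cP(m,q)$ is polylogarithmic in $1/\epsilon$, or where the transition lies between constant degree and degree $\log^5n$.

\medskip
\noindent{\bf Other latent distributions}. Our proof uses the Gaussian law in the decoupling step and in the integrations by parts. An analogue for the uniform distribution on a cube of unbounded dimension would have to handle boundary terms. We leave this open.

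\medskip
\noindent{\bf Computation}. The classes in Theorem \ref{thm:main} are nonconstructive nets, and the individual discriminators may be large. Two questions remain: whether a standard discriminator architecture of size $n^{\delta}$ suffices, and whether the rate can be attained in polynomial time.

\begin{thebibliography}{99}
\small

\bibitem{goodfellow} I.~Goodfellow et al., ``Generative adversarial nets,'' in {\em NeurIPS}, 2014.

\bibitem{chen} M.~Chen, W.~Liao, H.~Zha, and T.~Zhao, ``Distribution approximation and statistical estimation guarantees of generative adversarial networks,'' {\em arXiv:2002.03938}, 2020.

\bibitem{chae} M.~Chae, ``Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks,'' {\em arXiv:2202.02890}, 2022.

\bibitem{sal} A.~St\'ephanovitch, E.~Aamari, and C.~Levrard, ``Wasserstein generative adversarial networks are minimax optimal distribution estimators,'' {\em arXiv:2311.18613}, 2023.

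\bibitem{chrysos} G.~Chrysos, S.~Moschoglou, Y.~Panagakis, and S.~Zafeiriou, ``PolyGAN: High-order polynomial generators,'' {\em arXiv preprint}, 2019.

\bibitem{kane1} D.~M. Kane, ``A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions,'' {\em Annals of Probability}, vol.~45, 2017.

\bibitem{kane2} D.~M. Kane, ``A pseudorandom generator for polynomial threshold functions of Gaussian with subpolynomial seed length,'' in {\em Conference on Computational Complexity}, 2014.

\bibitem{yarotsky} D.~Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' {\em Neural Networks}, vol.~94, 2017.

\bibitem{janson} S.~Janson, {\em Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{nualart} D.~Nualart, {\em The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.

\bibitem{tang} R.~Tang and Y.~Yang, ``Minimax rate of distribution estimation on unknown submanifold under adversarial losses,'' {\em arXiv:2202.09030}, 2022.

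\bibitem{wang} K.~Wang, H.~Niu, Y.~Wang, and D.~Li, ``Deep generative models: Complexity, dimensionality, and approximation,'' {\em arXiv:2504.00820}, 2025.

\bibitem{yatracos} Y.~G. Yatracos, ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' {\em Annals of Statistics}, vol.~13, 1985.

\bibitem{schreuder} N.~Schreuder, V.-E. Brunel, and A.~Dalalyan, ``Statistical guarantees for generative models without domination,'' in {\em Algorithmic Learning Theory}, 2021.

\bibitem{cllz} S.~Chen, J.~Li, Y.~Li, and A.~R. Zhang, ``Learning polynomial transformations via generalized tensor decompositions,'' in {\em STOC}, 2023.

\bibitem{dds} C.~Daskalakis, I.~Diakonikolas, and R.~A. Servedio, ``Learning Poisson binomial distributions,'' in {\em STOC}, 2012.

\bibitem{bkz} V.~I. Bogachev, E.~D. Kosov, and G.~I. Zelenov, ``Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy--Landau--Littlewood inequality,'' {\em Transactions of the AMS}, vol.~370, 2018.

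\bibitem{hmp} R.~Herry, D.~Malicet, and G.~Poly, ``Superconvergence phenomenon in Wiener chaoses,'' {\em Annals of Probability}, vol.~52, 2024.

\bibitem{gkr} B.~Ghazi, P.~Kamath, and P.~Raghavendra, ``Dimension reduction for polynomials over Gaussian space and applications,'' in {\em Computational Complexity Conference}, 2018.

\bibitem{gt} B.~Green and T.~Tao, ``The distribution of polynomials over finite fields, with applications to the Gowers norms,'' {\em Contributions to Discrete Mathematics}, vol.~4, 2009.

\bibitem{bde} A.~Bik, J.~Draisma, and R.~H. Eggermont, ``Polynomials and tensors of bounded strength,'' {\em Communications in Contemporary Mathematics}, vol.~21, 2019.

\bibitem{lovett} S.~Lovett, ``The analytic rank of tensors and its applications,'' {\em Discrete Analysis}, 2019.

\bibitem{krv} W.~Kruijer, J.~Rousseau, and A.~van der Vaart, ``Adaptive Bayesian density estimation with location-scale mixtures,'' {\em Electronic Journal of Statistics}, vol.~4, 2010.

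\bibitem{gv} S.~Ghosal and A.~van der Vaart, ``Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities,'' {\em Annals of Statistics}, vol.~29, 2001.

\bibitem{bernstein} I.~N. Bernstein, ``The analytic continuation of generalized functions with respect to a parameter,'' {\em Functional Analysis and Its Applications}, vol.~6, 1972.

\bibitem{vw} A.~van der Vaart and J.~Wellner, {\em Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{tsybakov} A.~B. Tsybakov, {\em Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{gslw} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe, ``Quantum singular value transformation and beyond,'' in {\em STOC}, 2019.

\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Let $b$ be the least integer with $2^{qb}\ge C_2n$, where $C_2=C_2(q)$ is large. Put $k=qb$ and $w=2^{-b}$, so that $k\asymp\log n$ and $w\asymp n^{-1/q}$.

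Let $Z\sim\gamma_k$. For a small absolute constant $c_0$, the event $\Omega=\{c_0/k\le|Z_i|\le k\text{ for all }i\}$ has probability at least $1-10^{-3}$. Let $\psi$ be an odd function, chosen at the end of the proof, such that
\begin{equation}\label{eq:psi}
\EE\,\psi(Z_1)^2\le1,\qquad|\psi(z)-{\rm sign}(z)|\le8^{-k}\quad\text{for }c_0/k\le|z|\le k .
\end{equation}

\noindent$\bullet$ {\bf Constructing the hypotheses}. Define a linear map $G:\RR^k\to\RR^q$ by $G(u)_j=\sum_{i\le b}2^{-i}u_{(j-1)b+i}$. It sends $\{\pm1\}^k$ bijectively to a grid of spacing $2w$. Extend each function $\sigma:\{\pm1\}^k\to\{\pm1\}$ multilinearly to $\RR^k$. With $u=(\psi(Z_i))_{i\le k}$ and an independent $Z'\sim\gamma_q$, set
\[
g_\sigma=G(u)+\frac w4\,\sigma(u)\,e_1+\frac{w}{100\sqrt q}\,Z' ,
\]
where $e_1$ is the first basis vector. Let $\mu_\sigma$ be the law of $g_\sigma$.

The $u_i$ are independent and centered with variance at most $1$. Parseval's identity therefore gives $\norm{\sigma(u)}_2\le1$, and so $\norm{g_\sigma}_2\le C$. Revealing $Z$ can only increase the Kullback--Leibler divergence. Hence ${\rm KL}(\mu_\sigma^{\otimes n},\mu_{\sigma'}^{\otimes n})\le1250qn$.

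\medskip
\noindent$\bullet$ {\bf Bounding the separation}. Suppose $\sigma$ and $\sigma'$ differ at no fewer than $2^k/8$ vertices. Define
\[
\phi(x)=\Big(\frac w4-\Big|x-\frac w4e_1\Big|\Big)_+-\Big(\frac w4-\Big|x+\frac w4e_1\Big|\Big)_+,\qquad
f(x)=\sum_{a\in\{\pm1\}^k}\frac{\sigma(a)-\sigma'(a)}2\,\phi(x-G(a)).
\]
The function $f$ is $1$-Lipschitz. Dropping $Z'$ changes $\EE[f(g_\sigma)-f(g_{\sigma'})]$ by at most $w/50$.

The vertex $a={\rm sign}(Z)$ is uniform and independent of $\Omega$. On $\Omega$, with $Z'$ dropped,
\[
f(g_\sigma)-f(g_{\sigma'})=\frac w2\,\mathbf 1\{\sigma(a)\ne\sigma'(a)\}+O(k8^{-k}).
\]
By the Cauchy--Schwarz inequality, $\Omega^c$ contributes at most $\frac w2\PP(\Omega^c)^{1/2}\le w/60$ in absolute value. Since $k$ is large,
\[
\dw(\mu_\sigma,\mu_{\sigma'})\ge0.999\,\frac w{16}-\frac w{50}-\frac w{60}-O(k8^{-k})\ge\frac w{50}.
\]
The Varshamov--Gilbert bound supplies $2^{2^k/8}$ functions $\sigma$ that are pairwise separated in this way. For $C_2$ large, Fano's inequality \cite[Chapter 2]{tsybakov} shows that the minimax risk over the $\mu_\sigma$ is at least $cw$.

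\medskip
\noindent$\bullet$ {\bf Smooth generators}. Take $\psi(z)=\psi_0(kz/c_0)$, where $\psi_0$ is smooth and odd, $|\psi_0|\le1$, and $\psi_0={\rm sign}$ outside $(-1,1)$. All partial derivatives of $\sigma$ are bounded by $1$ on $[-1,1]^k$. Hence $|\nabla^jg_\sigma|\le Ck^{2j}$ for $1\le j\le s$. Dividing $g_\sigma$ by $Ck^{2s}$ puts its law in $\mathcal S(s,q)$ and proves the first bound.

\medskip
\noindent$\bullet$ {\bf Polynomial generators}. For $\tau,\eta\in(0,1/2)$ there is an odd polynomial $P$ of degree $O(\tau^{-1}\log(1/\eta))$ with $|P|\le1$ on $[-1,1]$ and $|P(x)-{\rm sign}(x)|\le\eta$ for $\tau\le|x|\le1$ \cite{gslw}. Take $L=C_3k^2$, $\tau=c_0/(kL)$ and $\eta=8^{-k}/2$. The degree is $m_0=O(k^2L)$, so $L^2\ge16m_0$ when $C_3$ is large.

For $|z|\ge L$, the Chebyshev growth bound gives $P(z/L)^2\le(2|z|/L)^{2m_0}\le e^{z^2/4}$. Thus $\EE P(Z_1/L)^2\le1+Ce^{-L^2/4}$, and $\psi(z)=(1-\eta)P(z/L)$ satisfies \eqref{eq:psi}. The degree of $g_\sigma$ is at most $km_0=O(\log^5n)$. Dividing $g_\sigma$ by a constant proves the second bound. \qed

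\end{document}
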